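\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\fA}{\mathfrak A}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Leap scores: principal component analysis of periodically correlated
functional time series with long or non-integer periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component analysis of a functional time series with an integer
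period $T$ keeps $p$ scores per observation, hence $pT$ per cycle. We develop
the theory for real periods and show that the natural number is $pT+c$, with
an integer $c$ that need not vanish. We consider linear processes whose
coefficients decay exponentially and depend analytically on the season. If
the covariance operator has a spectral gap, then for every period the part of
the series above the gap is encoded by $pT+c$ real scores per cycle. The
filters are orthonormal, decay exponentially, vary continuously with the
season, and are optimal among all linear reconstructions. If the period is
long and the leading local eigenvalues are distinct, then, with or without a
gap, the $m$-th component has $T+c_m$ scores per cycle, where $c_m$ is a
winding number. As $T\to\infty$, the sum $c$ of these numbers is the exact
obstruction to working with $p$ scores per observation. Among bounded filters
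of that kind, with large bounds $L$ and $M$ on their derivatives in frequency
and season, the least excess error is zero if $c=0$ and of order $1/(LM)$
otherwise. For Gaussian series with a gap and a known nonresonant period, we
estimate the optimal reduction at the minimax rate $(\log n)^2/n$, with
constants free of $T$. Two cycles suffice when the period is long.
\end{abstract}

\section{Introduction}\label{s:i}

Natural cycles seldom last a whole number of sampling intervals. A year has
$365.24$ days, or $52.18$ weeks, and a lunar month has $29.53$ days. The
theory of periodically correlated time series, see Gladyshev (1961) and Hurd
and Miamee (2007), rests on stacking $T$ consecutive observations into one
stationary vector, and so needs an integer period. For an irrational period
the series is only almost periodically correlated, and stacking is not
available. Tan, Dabora and Poor (2025) describe the difficulties this causes
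in a related compression problem.

Dynamic principal components are due to Brillinger (1975). H\"ormann,
Kidzi\'nski and Hallin (2015) extended them to stationary functional time
series, and Guo, Tan and Huang (2024) studied the choice of their filters.
Kidzi\'nski, Kokoszka and Mohammadi Jouzdani (2016), henceforth KKM, treated
periodically correlated curves. They keep the leading $pT$ eigenfunctions of
the spectral density of the stacked series, assign $p$ of them to each day of
the cycle, and assume that the resulting filters are summable. Related
expansions appear in Kim, North and Huang (1996), Heidt and Colonius (2023)
and Vil\`a-Insa and Riba (2024). When the dependence structure changes slowly,
one can instead use the leading $p$ eigenfunctions of a local spectral
density, as in van Delft and Dette (2022).

Three questions remain. Do optimal summable filters exist when $T$ is not an
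integer? When $T$ is large, can each score be computed from a few neighboring
curves? Can the filters be estimated from a few cycles? We answer them for
linear processes with exponentially decaying coefficients that are analytic
in the season. The answers require giving up the convention of $p$ scores per
day. A principal component can gain or lose a whole number of scores in each
cycle, and we call this number its \emph{leap number}.

For any real period, and any gap in the spectrum of the covariance operator,
we construct optimal, exponentially decaying filters with $pT+c$ scores per
cycle (Theorems~\ref{t:ex} and~\ref{t:opt}). For long periods and distinct
local eigenvalues, no gap is needed: we construct filters that decay
uniformly in $T$ and attain the local error bound on every day up to $O(1/T)$
(Theorem~\ref{t:long}). If the local eigenvalues also leave a gap, then the
spectrum of the operator of KKM splits after $pT+c$ eigenvalues, where $c$ is
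the sum of the leap numbers. In the limit of long periods, bounded smooth
filters with $p$ scores per day can attain the bound if and only if $c=0$,
and we find the exact order of their loss otherwise (Theorem~\ref{t:obs}).
Finally, for Gaussian series with a gap and a known nonresonant period, we
obtain the minimax rate of estimation, uniformly in $T$
(Theorem~\ref{t:est}). Our filters are two-sided, like those of KKM. We make
no claim for short periods without a gap.

Several of our tools come from mathematical physics and operator algebras.
That the density of states at a gap lies in $\Z+\Z/T$ is the gap labelling
theorem, see Pimsner and Voiculescu (1980) and Bellissard (1992). The
interpretation of $c$ as a Chern number goes back to Thouless et al.\ (1982)
and Thouless (1983). Localized bases obtained by compressing the position
operator are due, for a single operator, to Kivelson (1982) and Nenciu and
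Nenciu (1998); see also Cornean, Nenciu and Nenciu (2008). For irrational
$T$, the classification of Rieffel (1983) is an abstract, complex-valued
counterpart of Theorem~\ref{t:ex}. Our direct construction gives a basis that
is at once real, exponentially localized and continuous in the season. The
proof of Theorem~\ref{t:long} adapts an idea from the theory of magnetic
Bloch bands, see Freund and Teufel (2016). Theorem~\ref{t:obs} is a relative
of the Balian--Low type results of Nitzan and Olsen (2013) and Monaco et al.\
(2018). To our knowledge, neither these invariants nor their consequences for
dimension reduction have been noticed in time series analysis.

Notation is fixed in Section~\ref{s:n}. Section~\ref{s:m} contains the
population theory, and Section~\ref{s:e} deals with estimation. An example
with leap number one is worked out in Section~\ref{s:x}. All proofs are
collected in Section~\ref{s:p}.

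\section{Notation and Preliminaries}\label{s:n}

Let $\cH$ be a real separable Hilbert space, such as $L^2([0,1])$,
complexified when necessary. The operator, Hilbert--Schmidt and nuclear norms
are $\|\cdot\|$, $\|\cdot\|_\cS$ and $\|\cdot\|_\cN$. The positive constants
$K$, $b$ and $\kappa$ may change from line to line.

The period $T\ge1$ is a real number. We call $t\in\Z$ a \emph{day} and
$v+t/T$ its \emph{season}, where $v\in\R$ is the season of day zero. We study
the processes
\begin{equation}\label{model}
X_t=\sum_{l\in\Z}A_l(v+t/T)\,\varepsilon_{t-l},\qquad
\varepsilon_t=(\varepsilon_{t,1},\varepsilon_{t,2},\dots).
\end{equation}
The $\varepsilon_{t,i}$ are real and uncorrelated, with mean zero and variance
one. The $A_l(u):\ell^2\to\cH$ are real Hilbert--Schmidt operators of period
one in $u$.

\begin{condition}\label{c:an}
$A_l(u)=\sum_kA_{l,k}e^{2\pi iku}$, where
$\|A_{l,k}\|_\cS\le Be^{-\beta(|l|+|k|)}$ for some $B,\beta>0$.
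\end{condition}

The covariance operator of the whole series is the operator $\Gamma_v$ on
$\ell^2(\Z,\cH)$ with entries
\[
(\Gamma_v)_{t,t-h}=\Cov(X_t,X_{t-h})=C_h(v+t/T),\qquad
C_h(u)=\sum_lA_{l+h}(u)A_l(u-h/T)^*.
\]
Under Condition~\ref{c:an}, the Fourier coefficients of $C_h$ satisfy
\begin{equation}\label{decay}
\|C_{h,k}\|_\cN\le Ke^{-\beta(|h|+|k|)/2},\qquad K=K(B,\beta).
\end{equation}

\begin{definition}
A family $G=(G_v)_{v\in\R}$ of operators on $\ell^2(\Z,\cH)$ is
\emph{seasonal} if $(G_v)_{t,t-h}=g_h(v+t/T)$, where the $g_h$ are continuous,
have period one, and $\sup_u\|g_h(u)\|$ decays exponentially in $|h|$. The
seasonal operators form an algebra $\fA$. Those for which the continuity and
the decay hold in the nuclear norm form an ideal $\fA_1$.
\end{definition}

Thus $\Gamma\in\fA_1$. With the shift $(Sx)_t=x_{t-1}$, the form of the
entries is equivalent to
\begin{equation}\label{cov}
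G_{v+1}=G_v,\qquad G_{v+1/T}=S^{-1}G_vS.
\end{equation}
For $G\in\fA_1$ put
\[
\Tr G=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\tr(G_0)_{tt},\qquad
\|G\|_2^2=\Tr GG^*.
\]
The limit exists because the summands are almost periodic. The functional
$\Tr$ is positive, and shifting the summation index shows that
$\Tr GG'=\Tr G'G$ for $G'\in\fA$. A \emph{projection} always means an
orthogonal projection. If $\phi=(\phi(t))_{t\in\Z}$ has summable norms, we
write $\langle X,\phi\rangle=\sum_t\langle X_t,\phi(t)\rangle$.

\section{Principal component analysis for real periods}\label{s:m}

We begin with the idea. Suppose that the dominant feature of a series of daily
curves is a bump of random height, which arrives four minutes earlier every
day, as a fixed star does. The covariance structure repeats after a year. In
that time the bump has moved once around the clock and has occurred $T+1$
times. It looks like a single component at every season, yet one score per day
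cannot record it. The results below show that such a count exists in general,
with no second clock built into the model.

\begin{condition}\label{c:gap}
There are $0<\gamma<\tau$ such that, for every $v$, the spectrum of $\Gamma_v$
avoids $(\tau-\gamma,\tau+\gamma)$ and contains a point above $\tau$.
\end{condition}

This is the analog of an elbow in a scree plot. Let $P_v$ be the spectral
projection of $\Gamma_v$ for $(\tau,\infty)$.

\begin{theorem}[Existence]\label{t:ex}
Let $T\ge1$ be real, and let Conditions~\ref{c:an} and~\ref{c:gap} hold. Then
$P\in\fA_1$, and there are integers $p$ and $c$ such that
\[
r:=\Tr P=p+c/T>0.
\]
The range of $P_v$ has a real orthonormal basis $\{\phi^v_j,j\in\Z\}$,
continuous in $v$, with
\begin{gather}
\|\phi^v_j(t)\|\le Ke^{-b|t-(j-cv)/r|},\label{loc}\\
\phi_j^{v+1}=\pm\phi^v_{j-c},\qquad
\phi_j^{v+1/T}(t)=\pm\phi^v_{j+p}(t+1).\label{leap}
\end{gather}
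The same conclusions hold for every nonzero real projection in $\fA_1$.
\end{theorem}

We define the \emph{scores} and the \emph{reconstruction} by
\begin{equation}\label{scores}
Y_j=\langle X,\phi_j^v\rangle,\qquad
X_t^*=\sum_{j\in\Z}Y_j\,\phi^v_j(t)=(P_vX)_t.
\end{equation}
By \eqref{loc}, both series converge absolutely in mean square. The scores
form one scalar series with spacing $1/r$. By \eqref{leap}, its index advances
by $p$ with each day and by a further $c$ with each cycle.

\begin{theorem}[Optimality]\label{t:opt}
Let Conditions~\ref{c:an} and~\ref{c:gap} hold.

(a) Let $Z_1,\dots,Z_k$ be any square integrable random variables, and let
$\widetilde X_t=\sum_{i=1}^kZ_ih_{t,i}$ with deterministic $h_{t,i}\in\cH$.
Then, for every $n$,
\[
\sum_{t=1}^nE\|X_t-\widetilde X_t\|^2\ \ge\
\sum_{t=1}^nE\|X_t-X^*_t\|^2+\tau(rn-k)+\gamma|rn-k|-K,
\]
where $K$ does not depend on $n$, $k$, the $Z_i$ or the $h_{t,i}$.

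(b) If $T$ is an integer, then at every frequency the spectral density
operator of the stacked series has exactly $pT+c$ eigenvalues of size at least
$(\tau+\gamma)/2\pi$. The others are at most $(\tau-\gamma)/2\pi$.
\end{theorem}

The competing scores in (a) may be nonlinear functions of the entire series.
The term $\gamma|rn-k|$ shows that the least error, as a function of the
number of scores per day, has a corner at $r$.

We now turn to long periods, for which $p$ and $c$ can be read from the local
spectrum. As in Dahlhaus (1997), we fix the functions $A_l$ and let $T$ grow.
Put
\[
a(u,\theta)=\sum_lA_l(u)e^{-il\theta},\qquad f=aa^*.
\]
Then $f/2\pi$ is the local spectral density. Let
$\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $f(u,\theta)$, and fix
$p\ge1$.

\begin{condition}\label{c:simple}
$\lambda_1(u,\theta)>\dots>\lambda_{p+1}(u,\theta)$ for all $u$ and $\theta$.
\end{condition}

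The ranges of these functions may overlap, so Condition~\ref{c:gap} need not
hold.

\begin{definition}
For $m\le p$, let $\varphi_m(u,\theta)$, $0\le u\le1$, be a continuous unit
eigenfunction for $\lambda_m$ that is $2\pi$-periodic in $\theta$. Then
$\varphi_m(1,\theta)=w_m(\theta)\varphi_m(0,\theta)$ with $|w_m|=1$. The
winding number $c_m$ of $w_m$ is the \emph{leap number} of the $m$-th
component.
\end{definition}

Such eigenfunctions exist by Lemma~\ref{l:frame}. Two choices differ by a
unimodular factor whose winding number in $\theta$ does not depend on $u$, so
$c_m$ is well defined. Up to a sign convention, it is the Chern number of the
$m$-th eigenspace over the torus of seasons and frequencies. It vanishes for
stationary series. Under Condition~\ref{c:simple} we write
$c=c_1+\dots+c_p$.

\begin{theorem}[Long periods]\label{t:long}
Let Conditions~\ref{c:an} and~\ref{c:simple} hold. There are $T_0,K,b$ and
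signs $\sigma_m$, depending only on $a$ and $p$, with the following property.
For every real $T\ge T_0$ there are continuous functions
$\Phi_{l,m}:\R\to\cH$ satisfying
\begin{equation}\label{twist}
\Phi_{l,m}(u+1)=\sigma_m\Phi_{l+c_m,m}(u),\qquad
\|\Phi_{l,m}(u)\|\le Ke^{-b|l+c_mu|},
\end{equation}
such that, for every $v$, the filters
$\phi_{j,m}(t)=\Phi_{t-j,m}(v+t/T)$, $j\in\Z$, $m\le p$, and the scores
$Y_{j,m}=\langle X,\phi_{j,m}\rangle$ have these properties.

(a) The $\phi_{j,m}$ are orthonormal, and
$\|\phi_{j,m}(t)\|\le Ke^{-b|t-t_{j,m}|}$ with
$t_{j,m}=(j-c_mv)/(1+c_m/T)$. Thus the $m$-th component has $T+c_m$ scores per
cycle.

(b) For $m\ne m'$,
$|\Cov(Y_{j,m},Y_{j',m'})|\le KT^{-1}e^{-b|t_{j,m}-t_{j',m'}|}$.

(c) On every day $t$,
\[
\Bigl|E\Bigl\|X_t-\sum_{j,m}Y_{j,m}\phi_{j,m}(t)\Bigr\|^2
-\frac1{2\pi}\int_{-\pi}^\pi\sum_{m>p}\lambda_m(v+t/T,\theta)\,d\theta\Bigr|
\le\frac KT.
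\]

(d) Suppose also that $\lambda_{p+1}\le\tau-2\gamma$ and
$\lambda_p\ge\tau+2\gamma$ everywhere, for some $\gamma>0$, and let the
constants depend on $\tau$ and $\gamma$. Then Condition~\ref{c:gap} holds, the
$\phi_{j,m}$ can be chosen to span the range of $P_v$, and
$r=p+(c_1+\dots+c_p)/T$.
\end{theorem}

In the setting of (d), with integer $T$ and $c\neq0$, the method of KKM cuts
the spectrum at the wrong place. By Theorem~\ref{t:opt}(b), it discards $c$
large eigenvalues if $c>0$ and retains $|c|$ small ones if $c<0$.

We next ask whether the leaps can be avoided. Take $v=0$ and consider filters
with $p$ scores on every day,
\[
\widetilde{\mathbf Y}_j=\sum_l\Psi_l(j/T)^*X_{j+l},\qquad
\widetilde X_t=\sum_l\Upsilon_l(t/T)\widetilde{\mathbf Y}_{t-l},
\]
where $\Psi_l(u),\Upsilon_l(u):\R^p\to\cH$. Put
$\psi=\sum_l\Psi_l(u)e^{-il\theta}$ and
$\upsilon=\sum_l\Upsilon_l(u)e^{-il\theta}$, and fix $K_0\ge1$. Let
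$\mathcal O(L,M)$ be the class of pairs $(\psi,\upsilon)$ in which both
functions are continuously differentiable and have norm at most $K_0$, with
$\theta$-derivatives of norm at most $L$ and $u$-derivatives of norm at most
$M$. They need not be orthonormal, or even periodic in $u$. By Bernstein's
inequality, bounded filters with $L$ lags and $M$ seasonal harmonics belong to
$\mathcal O(K_0L,2\pi K_0M)$. The \emph{excess error} is
\[
\mathcal E(\psi,\upsilon)=\lim_{T\to\infty}\liminf_{n\to\infty}
\frac1n\sum_{t=1}^nE\|X_t-\widetilde X_t\|^2
-\frac1{2\pi}\int_0^1\!\!\int_{-\pi}^\pi\sum_{m>p}\lambda_m\,d\theta\,du.
\]
For the filters of Theorem~\ref{t:long}, the corresponding quantity is zero.

\begin{theorem}[Obstruction]\label{t:obs}
Let Conditions~\ref{c:an} and~\ref{c:simple} hold. The limit defining
$\mathcal E$ exists, and $\mathcal E\ge0$. There are positive
$\kappa,K,K_1$, depending only on $a$, $p$ and $K_0$, such that for all
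$L,M\ge K_1$,
\begin{gather*}
\min_{\mathcal O(L,M)}\mathcal E=0\quad\text{if }c=0,\\
\frac{\kappa}{LM}\le\inf_{\mathcal O(L,M)}\mathcal E\le\frac K{LM}
\quad\text{if }c\ne0.
\end{gather*}
The upper bounds are achieved by filters of period two in $u$.
\end{theorem}

\section{Estimation}\label{s:e}

We observe $X_1,\dots,X_n$, with $v=0$ and a known period. The user chooses
$\tau$, which acts as the price of one score. For a projection $Q\in\fA_1$,
the reconstruction $QX$ has error $\Tr\Gamma(I-Q)$ per day and uses $\Tr Q$
scores per day. The excess of its total cost over that of $P$ is
\[
\ell(Q)=\Tr(\Gamma-\tau)(P-Q).
\]
Let $q=\lceil4\beta^{-1}\log n\rceil$. The following nonresonance condition
says that the first $q$ harmonics can be told apart in the sample.

\begin{condition}\label{c:sep}
The points $k/T$, $|k|\le q$, are at least $2/n$ apart modulo one.
\end{condition}

It holds whenever $2q+1\le T\le n/2$. It also holds for almost every fixed $T$
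and all large $n$.

For $0\le h\le q$, fit
$\widehat C_h(u)=\sum_{|k|\le q}\widehat C_{h,k}e^{2\pi iku}$ by minimizing
\[
\sum_{t=q+1}^n\|X_t\otimes X_{t-h}-\widehat C_h(t/T)\|_\cS^2.
\]
Let $\widehat\Gamma\in\fA_1$ be the real self-adjoint operator with
$(\widehat\Gamma_v)_{t,t-h}=\widehat C_h(v+t/T)$ for $0\le h\le q$, and zero
entries at larger lags. If $\tau$ lies outside the spectrum of every
$\widehat\Gamma_v$, let $\widehat P$ be the spectral projection of
$\widehat\Gamma$ for $(\tau,\infty)$. Otherwise put $\widehat P=0$. By
Lemma~\ref{l:ct}, $\widehat P\in\fA_1$, so Theorem~\ref{t:ex} provides its
filters.

\begin{theorem}[Minimax rate]\label{t:est}
Let $\mathcal M$ be the class of processes \eqref{model} with independent
Gaussian innovations that satisfy Conditions~\ref{c:an} and~\ref{c:gap} with
given $B,\beta,\tau,\gamma$. There are $n_0,K,\kappa$, depending only on these
four numbers, such that for all $n\ge n_0$ and all $T$ satisfying
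Condition~\ref{c:sep},
\[
\sup_{\mathcal M}\mathbb P(\Tr\widehat P\ne r)\le K\frac{(\log n)^8}{n^2},
\qquad
\sup_{\mathcal M}E\,\ell(\widehat P)\le K\frac{(\log n)^2}n.
\]
If $\dim\cH\ge2$, $B\ge2\sqrt\tau$ and $\gamma\le\tau/3$, then every estimator
$\widehat Q$ whose values are projections in $\fA_1$ satisfies
\[
\sup_{\mathcal M}E\,\ell(\widehat Q)\ge\kappa\frac{(\log n)^2}n.
\]
\end{theorem}

The estimator of KKM assumes no smoothness in the season. It is built from
about $n/T$ stacked vectors, so it cannot have rank $pT$ unless $n$ is at
least of order $pT^2$. Theorem~\ref{t:est} applies to long periods as soon as
$n\ge2T$. Moreover, by Theorem~\ref{t:opt}, using $p$ scores per day in place
of $p+c/T$ adds at least $\gamma|c|/T$ to the total cost, even if $\Gamma$ is
known. For $c\ne0$, this exceeds the whole estimation error of $\widehat P$
once the number of cycles is a large multiple of $(\log n)^2$.

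\section{An example}\label{s:x}

Let $X_t=\xi_te_1+\eta_te_2$, where $e_1$ and $e_2$ are orthonormal morning and
evening profiles. With $u=t/T$ and $s=\sin2\pi u$, put
\begin{align*}
\xi_t&=(2+s)\varepsilon_{t,1}+\cos^2(\pi u)\,\varepsilon_{t,2}
+\sin^2(\pi u)\,\varepsilon_{t-1,2},\\
\eta_t&=(2-s)\varepsilon_{t,2}+\cos^2(\pi u)\,\varepsilon_{t,1}
+\sin^2(\pi u)\,\varepsilon_{t+1,1}.
\end{align*}
In winter ($u=0$) a morning is correlated with the following evening, and in
summer with the preceding one. Mornings vary more in spring, and evenings vary
more in autumn. Here
\[
a=2I+\begin{pmatrix}s&\bar z\\ z&-s\end{pmatrix},\qquad
z=\cos^2\pi u+e^{i\theta}\sin^2\pi u.
\]
Since $|\cos2\pi u|\le|z|\le1$, the number $\rho=(s^2+|z|^2)^{1/2}$ lies in
$[1,\sqrt2]$. Hence $\lambda_1=(2+\rho)^2\ge9$ and
$\lambda_2=(2-\rho)^2\le1$. A continuous nonvanishing eigenvector for
$\lambda_1$ is
\[
(\rho+s,\ z)'\ \text{ for }0\le u\le\tfrac12,\qquad
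e^{i\theta}(\bar z,\ \rho-s)'\ \text{ for }\tfrac12\le u\le1.
\]
It equals $(1,1)'$ at $u=0$ and $e^{i\theta}(1,1)'$ at $u=1$, so $c_1=1$.

Theorem~\ref{t:long}(d) applies with $p=1$, $\tau=5$ and $\gamma=2$. For large
$T$, the first component has $T+1$ scores per cycle. By Theorem~\ref{t:opt},
every linear reconstruction from one score per day has, in the long run, an
additional error of at least $7$ per cycle. Since $c_1$ is a winding number,
it remains equal to one under all sufficiently small perturbations of $a$,
including infinite dimensional ones.

\section{Proofs of the results of Sections~\ref{s:m} and~\ref{s:e}}\label{s:p}

Let $(Nx)_t=tx_t$, so that $S^{-1}NS=N+I$. The first lemma uses the argument
of Combes and Thomas (1973).

\begin{lemma}\label{l:ct}
Let $G\in\fA_1$ be self-adjoint, and let $\tau>0$ lie outside the spectrum of
every $G_v$. Then the spectral projection of $G$ for $(\tau,\infty)$ belongs
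to $\fA_1$.
\end{lemma}

\begin{proof}
Take the circle with diameter $[\tau,\tau+1+\sup_v\|G_v\|]$. By compactness,
$(z-G_v)^{-1}$ is bounded on it, uniformly in $v$. Schur's test gives
$\|e^{\eta N}G_ve^{-\eta N}-G_v\|=O(\eta)$ as $\eta\to0$, uniformly also when
$N$ is replaced by its bounded truncations. So
$e^{\eta N}(z-G_v)^{-1}e^{-\eta N}$ is uniformly bounded for small $|\eta|$,
and the entries of the resolvent decay exponentially. The resolvent is
continuous in $v$ and satisfies \eqref{cov}. As the circle does not enclose
zero, the projection equals
\begin{equation}\label{riesz}
\frac1{2\pi i}\oint z^{-1}G(z-G)^{-1}dz,
\end{equation}
which lies in $\fA_1$.
\end{proof}

\noindent\textsc{Proof of Theorem~\ref{t:ex}}:
By Lemma~\ref{l:ct}, it is enough to treat an arbitrary nonzero real
projection $P\in\fA_1$.

\emph{Step 1: a position operator.} Call $H=N+G$ \emph{admissible} if
$G\in\fA$ is real and self-adjoint and each $H_v$ commutes with $P_v$. An
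example is
\[
PNP+(I-P)N(I-P)=N+[P,[N,P]],
\]
because $[N,P]$ has entries $(t-s)P_{ts}$ and so belongs to $\fA$. In this
proof, eigenvalues and eigenvectors are those of the restriction of $H_v$ to
the range of $P_v$. This restriction has compact resolvent, since $G$ is
bounded and
\[
\|P_v(N-i)^{-1}\|_\cS^2=\sum_t\frac{\tr(P_v)_{tt}}{1+t^2}<\infty.
\]
For $v$ near $v_0$, the orthogonal operator
\[
W=\{P_vP_{v_0}+(I-P_v)(I-P_{v_0})\}\{I-(P_v-P_{v_0})^2\}^{-1/2}
\]
maps the range of $P_{v_0}$ onto that of $P_v$. Both $P_v$ and $[N,P_v]$ are
norm continuous. Hence $W\to I$, $[N,W]\to0$ and
$\|W^{-1}H_vW-H_{v_0}\|\to0$ as $v\to v_0$. A self-adjoint perturbation of
norm $\epsilon$ moves the suitably numbered eigenvalues of an operator with
compact resolvent by at most $\epsilon$ (Kato, 1966, Section VII.3). The
eigenvalues can therefore be listed with multiplicity, in nondecreasing order,
as equicontinuous functions $\mu_j(v)$. Here $j$ runs through a nonempty
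interval $J$ of integers.

\emph{Step 2: the integers $p$ and $c$.} By \eqref{cov},
\begin{equation}\label{Hcov}
H_{v+1}=H_v,\qquad H_{v+1/T}=S^{-1}H_vS-I.
\end{equation}
If $J\ne\Z$, the numbering is unique. Then $\mu_j$ is periodic, hence bounded,
and also $\mu_j(v+1/T)=\mu_j(v)-1$, which is impossible. So $J=\Z$. Two
numberings now differ by a unique shift of the index, and for continuous
numberings this shift is locally constant in $v$. Thus there are integers
$p,c$ with
\begin{equation}\label{mu}
\mu_j(v+1)=\mu_{j-c}(v),\qquad \mu_j(v+1/T)=\mu_{j+p}(v)-1.
\end{equation}
Put $r=p+c/T$. Let $\Z^2$ act on pairs $(v,j)$ through the maps
\[
(v,j)\mapsto(v+1,\,j+c),\qquad(v,j)\mapsto(v+1/T,\,j-p).
\]
The first preserves $\mu_j(v)$ and the second lowers it by one. So every orbit
meets the compact set
\[
\mathcal Z=\{(v,j):0\le v\le1,\ 0\le\mu_j(v)\le1\}.
\]
Both maps preserve $r\mu_j(v)-j+cv$, which is therefore bounded. Letting
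$j\to\infty$ shows that $r>0$, and
\begin{equation}\label{centre}
|\mu_j(v)-(j-cv)/r|\le K.
\end{equation}

\emph{Step 3: localization.} We follow Nenciu and Nenciu (1998). Let
$H_v\phi=\mu\phi$ with $\|\phi\|=1$, and let $D$ be multiplication by
$\min(e^{b|t-\mu|},R)$. For small $b$, Schur's test gives
$\|DG_vD^{-1}\|\le K_2$, with $K_2>0$ independent of $v$, $\mu$ and $R$.
Hence $\|(N-\mu)D\phi\|\le K_2\|D\phi\|$. The part of $D\phi$ on
$|t-\mu|>2K_2$ thus has norm at most $\|D\phi\|/2$, and
$\|D\phi\|\le2e^{2bK_2}$. Letting $R\to\infty$, we get
\begin{equation}\label{eigloc}
\|\phi(t)\|\le Ke^{-b|t-\mu|}.
\end{equation}

\emph{Step 4: removal of multiple eigenvalues.} Eigenvectors may be
discontinuous where eigenvalues meet. We now construct an admissible $H$ whose
eigenvalues never meet.

Let $(v_0,j_0)\in\mathcal Z$, $\mu=\mu_{j_0}(v_0)$ and
$J_0=\{j:\mu_j(v_0)=\mu\}$. Choose $\delta<1/2$ and an open interval
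$\mathcal I\ni v_0$, of length less than one, such that on $\mathcal I$
\[
|\mu_j(v)-\mu|<\delta/2\ \text{ for }j\in J_0,\qquad
|\mu_j(v)-\mu|>3\delta/2\ \text{ for }j\notin J_0.
\]
Let $\mathcal I'\subset\mathcal I$ be a compact interval with $v_0$ in its
interior. Finitely many such boxes $\mathcal I'\times J_0$ cover $\mathcal Z$.

Consider one box. Over $\mathcal I$, the spectral subspace for
$(\mu-\delta,\mu+\delta)$ has a continuous real orthonormal basis, in which
$H_v$ is a continuous path of real symmetric matrices. The symmetric matrices
with a multiple eigenvalue form a finite union of manifolds of codimension at
least two. So an arbitrarily small continuous perturbation of the path avoids
them over $\mathcal I'$. Let $\Delta_v$ be such a perturbation, with compact
support in $\mathcal I$, extended by zero on the orthogonal complement of the
subspace. Put
\[
\widetilde\Delta_v=\sum_{k,l\in\Z}S^{-l}\Delta_{v-k-l/T}S^l.
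\]
For each $l$, at most one $k$ contributes. By \eqref{Hcov}, that term acts
within the spectral subspace of $H_v$ for $(\mu-l-\delta,\mu-l+\delta)$. These
subspaces are mutually orthogonal, so
$\|\widetilde\Delta_v\|\le\sup_v\|\Delta_v\|$. By \eqref{eigloc},
\[
\|(\widetilde\Delta_v)_{ts}\|\le K\sum_le^{-b|t+l-\mu|-b|s+l-\mu|}
\le Ke^{-b|t-s|/2}.
\]
The entries are continuous and \eqref{cov} holds, so $H+\widetilde\Delta$ is
admissible. Its eigenvalues on $\mathcal I'\times J_0$ are simple.

Treat the boxes one after another. Keep the total norm of the perturbations
below half of the smallest $\delta$, so that each window
$(\mu-\delta,\mu+\delta)$ continues to isolate its cluster. Also take each
perturbation small enough to preserve simplicity on the compact boxes already
treated. The integers in \eqref{mu} do not change, by continuity. Simplicity
is preserved along orbits, so in the end all eigenvalues are simple for all
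$v$.

\emph{Step 5.} Choose real unit eigenvectors $\phi^v_j$ of the final $H_v$,
continuously in $v$. Then \eqref{Hcov} and \eqref{mu} give \eqref{leap}, while
\eqref{centre} and \eqref{eigloc} give \eqref{loc}. Finally, \eqref{loc}
implies
\begin{equation}\label{count}
\sum_{t=1}^n\tr(P_v)_{tt}=\sum_j\sum_{t=1}^n\|\phi_j^v(t)\|^2=rn+O(1),
\end{equation}
so $\Tr P=r$.\qed

\medskip
\noindent\textsc{Proof of Theorem~\ref{t:opt}}:
We omit $v$. Let $\chi$ be the projection onto the days $1,\dots,n$. The
vector $(\widetilde X_1,\dots,\widetilde X_n)$ lies in the range of a
deterministic projection $R\le\chi$ of rank at most $k$. Its error is
therefore at least $\tr\chi\Gamma\chi-\tr R\Gamma R$. For
$\tau'=\tau\pm\gamma$, we have $(\Gamma-\tau')P\ge0$ and
$\Gamma\le\tau'+(\Gamma-\tau')P$. Hence
\[
\tr R\Gamma R\le\tau'k+\tr\chi(\Gamma-\tau')P\chi,
\]
and the error is at least
\[
\tr\chi\Gamma(I-P)\chi+\tau'(\tr\chi P\chi-k).
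\]
The first term equals $\sum_{t=1}^nE\|X_t-X_t^*\|^2$. Part (a) follows from
\eqref{count}, on choosing the sign in $\tau'$ to be that of $rn-k$.

For integer $T$, $\Gamma$ is a block Laurent operator whose symbol is $2\pi$
times the stacked spectral density. The symbol is continuous and compact, and
its spectrum at each frequency is contained in that of $\Gamma$. The number of
its eigenvalues above $\tau$ is thus constant. Its average over frequencies is
$\sum_{t=1}^T\tr P_{tt}$, which equals $rT$ by \eqref{count}.\qed

\medskip
The proof of Theorem~\ref{t:long} needs two lemmas. Let $\Pi_m(u,\theta)$ be
the eigenprojection of $f$ for $\lambda_m$, and put $\Pi=\Pi_1+\dots+\Pi_p$.

\begin{lemma}\label{l:frame}
Under Conditions~\ref{c:an} and~\ref{c:simple}, there are signs $\sigma_m$ and
real analytic unit eigenfunctions
$\varphi_m(u,\theta)=\sum_l\varphi_{l,m}(u)e^{-il\theta}$, $u\in\R$, with real
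coefficients, such that
\begin{gather*}
\varphi_m(u+1,\theta)=\sigma_me^{ic_m\theta}\varphi_m(u,\theta),\\
\|\varphi_{l,m}(u)\|+\|\varphi_{l,m}'(u)\|\le Ke^{-b|l+c_mu|}.
\end{gather*}
\end{lemma}

\begin{proof}
The function $\Pi_m$ is real analytic, and it is \emph{symmetric} in the sense
that $\Pi_m(u,-\theta)=\overline{\Pi_m(u,\theta)}$. A solution of
$\partial\varphi=[\partial\Pi_m,\Pi_m]\varphi$ that starts as a unit vector in
the range of $\Pi_m$ remains one (Kato, 1966, Section II.4).

Start from a real unit eigenfunction at $(0,0)$ and solve this equation in
$\theta$. The solution is symmetric, by uniqueness, and it is multiplied by a
constant $e^{i\alpha}$ when $\theta$ increases by $2\pi$. Multiply it by
$e^{-i\alpha\theta/2\pi}$, and then solve the equation in $u$. This gives a
unit eigenfunction $\varphi$ that is analytic, symmetric and periodic in
$\theta$.

Since $\Pi_m$ has period one in $u$, we have
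$\varphi(u+1,\theta)=w(\theta)\varphi(u,\theta)$, where $w$ is unimodular,
analytic and symmetric. Thus $w=\sigma_me^{ic_m\theta+ig(\theta)}$, with
$\sigma_m=w(0)=\pm1$ and $g$ real, odd, analytic and periodic. Put
$\varphi_m=e^{-iug(\theta)}\varphi$. Symmetry makes its coefficients real.
Analyticity gives the bound for $0\le u\le1$, and the relation
$\varphi_{l,m}(u+1)=\sigma_m\varphi_{l+c_m,m}(u)$ extends it to all $u$.
\end{proof}

A \emph{calendar with label} $d$ is a copy of $\Z$ in which the index $i$ is
placed at
\[
x_i=\frac{i+Tv}{1+d/T}.
\]
Days have label $0$, and the scores of the $m$-th component have label $c_m$.
Consider matrices whose rows have label $d$ and whose columns have label $d'$.
An operator valued symbol $g=\sum_lg_l(u)e^{-il\theta}$ is \emph{regular} for
these labels if
\[
\|g_l(u)\|+\|g_l'(u)\|\le Ke^{-b|l+(d'-d)u|}.
\]
For such a symbol put $\Op(g)_{ij}=g_{i-j}(x_i/T)$. Adjoints of regular
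symbols are regular, and so are their products when the labels match. The
$\varphi_m$ are regular by Lemma~\ref{l:frame}. Analytic periodic symbols are
regular when $d=d'$.

For a matrix $E$, write $E=O(T^{-k})$ if
$\|E_{ij}\|\le KT^{-k}e^{-b|x_i-x_j|}$, with $K,b$ independent of $T$ and $v$.
Such bounds multiply, and they imply $\|E\|\le KT^{-k}$. The norm
$\sup_i\sum_je^{b|x_i-x_j|/2}\|E_{ij}\|$ is submultiplicative. So if
$E=O(T^{-1})$ and $T$ is large, power series show that $(I+E)^{-1}$ and
$(I+E)^{-1/2}$ are $I+O(T^{-1})$.

\begin{lemma}\label{l:calc}
For regular symbols with matching labels and large $T$, $\Op(g)=O(1)$ and
\[
\Op(g)^*=\Op(g^*)+O(T^{-1}),\qquad
\Op(g)\Op(\tilde g)=\Op(g\tilde g)+O(T^{-1}).
\]
If $\tilde g$ is regular in the Hilbert--Schmidt norm, the last estimate holds
in that norm.
\end{lemma}

\begin{proof}
For every real $y$,
\[
i-j+(d'-d)y/T=(1+d'/T)(x_i-x_j)+(d-d')(x_i-y)/T.
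\]
For large $T$, its modulus is at least $0.9|x_i-x_j|-0.1|x_i-y|$. Taking
$y=x_i$ gives $\|\Op(g)_{ij}\|\le Ke^{-0.9b|x_i-x_j|}$. The mean value theorem
gives
\begin{equation}\label{freeze}
\|g_{i-j}(y/T)-g_{i-j}(x_i/T)\|\le
\frac KT\,|y-x_i|\,e^{0.1b|y-x_i|-0.9b|x_i-x_j|}.
\end{equation}
With $y=x_j$, this is the claim about adjoints. The $(i,k)$ entry of
$\Op(g)\Op(\tilde g)-\Op(g\tilde g)$ is
\[
\sum_jg_{i-j}(x_i/T)\{\tilde g_{j-k}(x_j/T)-\tilde g_{j-k}(x_i/T)\}.
\]
By \eqref{freeze}, its norm is at most
\[
\frac KT\sum_j|x_i-x_j|\,e^{-0.8b|x_i-x_j|-0.9b|x_j-x_k|}
\le\frac KTe^{-b|x_i-x_k|/2}.\qedhere
\]
\end{proof}

\noindent\textsc{Proof of Theorem~\ref{t:long}}:
Put $\varphi=(\varphi_1,\dots,\varphi_p)$ and
$U=(\Op(\varphi_1),\dots,\Op(\varphi_p))$. We have $X=\Op(a)\varepsilon$.
Lemma~\ref{l:calc} shows that, up to errors $O(T^{-1})$,
\[
\Gamma=\Op(f),\quad U^*U=I,\quad UU^*=\Op(\Pi),\quad
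U^*\Gamma U=\diag(\Op(\lambda_1),\dots,\Op(\lambda_p)).
\]
So $V=U(U^*U)^{-1/2}$ is a real isometry, and $V=U+O(T^{-1})$. Let
$\phi_{j,m}$ be its columns. The index $j$ of the $m$-th calendar is placed at
$t_{j,m}+Tv$, and day $t$ at $t+Tv$. This proves (a) and (b). Further,
\[
(I-VV^*)\Op(a)=\Op((I-\Pi)a)+O(T^{-1})
\]
in the Hilbert--Schmidt norm. The error on day $t$ is the squared norm of the
$t$-th row of this matrix, so Parseval's identity gives (c).

Now display the dependence on $v$. The operator $U^v$ has entries
$\varphi_{t-j,m}(v+t/T)$. It is norm continuous in $v$, and
\[
U^{v+1/T}_{t,(j,m)}=U^v_{t+1,(j+1,m)},\qquad
U^{v+1}_{t,(j,m)}=\sigma_mU^v_{t,(j-c_m,m)}.
\]
These identities multiply $U^v$ by orthogonal operators on the two sides, so
they pass to $V^v$. The functions $\Phi_{l,m}(u)=V^u_{0,(-l,m)}$ therefore
satisfy \eqref{twist} and $\phi_{j,m}(t)=\Phi_{t-j,m}(v+t/T)$.

For (d), let $z$ range over $[\tau-\gamma,\tau+\gamma]$ and over a circle with
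diameter $[\tau,K]$, where $K$ exceeds $\sup\|f\|+1$ and
$\sup_{T,v}\|\Gamma_v\|+1$. The symbols $(z-f)^{-1}$ are regular, uniformly in
$z$. By Lemma~\ref{l:calc}, $\Op((z-f)^{-1})$ is a left and a right inverse of
$z-\Gamma$ up to $O(T^{-1})$. For large $T$, $z-\Gamma$ is thus invertible,
and
\[
(z-\Gamma)^{-1}=\Op((z-f)^{-1})+O(T^{-1}).
\]
Integration over the circle gives $P=\Op(\Pi)+O(T^{-1})$. Hence
$PU=U+O(T^{-1})$, and Condition~\ref{c:gap} holds. Repeat the construction
with $PU$ in place of $U$. All the preceding conclusions remain valid. In
addition, $VV^*\le P$ and $\|P-VV^*\|\le K/T<1$, so $VV^*=P$. Counting as in
\eqref{count}, we get $r=\sum_m(1+c_m/T)$.\qed

\medskip
\noindent\textsc{Proof of Theorem~\ref{t:obs}}:
\emph{Step 1: the limit.} By Parseval's identity,
$\sum_ll^2\|\Psi_l(u)\|_\cS^2\le pL^2$, and likewise for $\Upsilon$. So the
tails of $\sum_l\|\Psi_l(u)\|$, $\sum_l\|\Upsilon_l(u)\|$ and
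$\sum_l\|A_l(u)\|_\cS$ are small uniformly in $u$. Truncating the three filters
at a large fixed lag therefore changes $X_t-\widetilde X_t$ arbitrarily little
in mean square, uniformly in $t$ and $T$. After truncation, every season in
$X_t-\widetilde X_t$ can be replaced by $t/T$ at a cost of $O(1/T)$. Hence
\[
E\|X_t-\widetilde X_t\|^2-\frac1{2\pi}\int_{-\pi}^\pi
\|(I-\upsilon\psi^*)a\|_\cS^2(t/T,\theta)\,d\theta\to0
\]
as $T\to\infty$, uniformly in $t$. The integral is a bounded Lipschitz
function of the season. Passing from sums to integrals, we obtain
\[
\mathcal E=\liminf_{R\to\infty}\frac1{2\pi R}\int_0^R\!\!\int_{-\pi}^\pi
\mathfrak e\,d\theta\,du,\qquad
\mathfrak e=\|(I-\upsilon\psi^*)a\|_\cS^2-\sum_{m>p}\lambda_m.
\]

Let $\gamma_0=\min(\lambda_p-\lambda_{p+1})>0$. The operator $f-\gamma_0\Pi$ is
nonnegative, and its eigenvalues after the $p$-th are
$\lambda_{p+1},\lambda_{p+2},\dots$. Since $\upsilon\psi^*$ has rank at most
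$p$, the Eckart--Young inequality gives
\[
\tr(I-\upsilon\psi^*)(f-\gamma_0\Pi)(I-\upsilon\psi^*)^*
\ge\sum_{m>p}\lambda_m.
\]
Equivalently,
\begin{equation}\label{ey}
\mathfrak e\ge\gamma_0\|(I-\upsilon\psi^*)\varphi\|_\cS^2.
\end{equation}
In particular, $\mathcal E\ge0$.

\emph{Step 2: the lower bound.} Let $c\ne0$ and $L,M\ge1$. For integers $k$
put
\[
w_k(u,\theta)=\det\{\psi(u,\theta)^*\varphi(u-k,\theta)\}.
\]
By Lemma~\ref{l:frame}, $w_k=\pm e^{ic\theta}w_{k+1}$. Let
$\eta=(2K_0)^{-p}$ and $\mathcal B=\{|w_0|\le\eta\}$. At a point of
$\mathcal B$, some unit vector $y$ satisfies
$\|\psi^*\varphi y\|\le1/(2K_0)$. Then
$\|(I-\upsilon\psi^*)\varphi y\|\ge1/2$, and \eqref{ey} gives
$\mathfrak e\ge\gamma_0/4$. It remains to show that $\mathcal B$ has lower
density at least $\kappa/(LM)$.

Take a smooth $\zeta:[0,\infty)\to[0,1]$ that vanishes near zero and equals
one on $[\eta,\infty)$. The form $\omega=\zeta(|z|)\,d\arg z$ is smooth and
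bounded, and $d\omega$ is supported in $|z|\le\eta$. Fix $s\in[0,1]$, and let
$\mathcal C_k$ be the cylinder $s+k\le u\le s+k+1$. On $\mathcal C_k$ we have
$|\partial_\theta w_k|\le KL$ and $|\partial_uw_k|\le KM$. Let $I_k$ be the
integral of $\omega$ along the loop $w_k(s+k,\cdot)$, so that $|I_k|\le KL$.
The integral along the loop $w_k(s+k+1,\cdot)$ is
\[
I_{k+1}+c\int_{-\pi}^\pi\zeta(|w_0(s+k+1,\theta)|)\,d\theta.
\]
The Jacobian of $w_k$ is at most $KLM$ on $\mathcal C_k$. Stokes' theorem thus
gives
\[
\Bigl|I_{k+1}-I_k+c\int_{-\pi}^\pi\zeta(|w_0(s+k+1,\theta)|)\,d\theta\Bigr|
\le KLM\,\mathrm{area}(\mathcal B\cap\mathcal C_k).
\]
Sum over $0\le k<R$ and integrate over $s$. If $b_R$ is the area of
$\mathcal B\cap\{0\le u\le R+1\}$, we obtain
\[
|c|(2\pi R-b_R)\le KL+KLM\,b_R.
\]
Hence $\liminf_Rb_R/(2\pi R)\ge|c|/(|c|+KLM)\ge\kappa/(LM)$.

\emph{Step 3: the upper bounds.} Let
$D(\theta)=\diag(e^{-2ic_1\theta},\dots,e^{-2ic_p\theta})$. We construct a
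smooth path of $p\times p$ contractions $\Theta(u,\theta)$, $0\le u\le2$,
that is periodic and symmetric in $\theta$, equal to $I$ near $u=0$, and equal
to $D$ near $u=2$. Then $\psi=\upsilon=\varphi\Theta$ extends to a smooth
function of period two in $u$, with real coefficients. For this filter
$\mathfrak e\le K$ everywhere, and $\mathfrak e=0$ wherever $\Theta$ is
unitary.

We describe the path from $D$ to $I$, with each stage parametrized so that it
is constant near its ends. If $R_\alpha$ is the plane rotation by $\alpha$,
the matrices
\[
\diag(z_1,1)\,R_\alpha\diag(1,z_2)R_\alpha^{-1},\qquad0\le\alpha\le\pi/2,
\]
join $\diag(z_1,z_2)$ to $\diag(z_1z_2,1)$. Using this $p-1$ times, we join
$D$ to $\diag(e^{-2ic\theta},1,\dots,1)$ through unitary matrices. If $c=0$,
the path is complete and $\mathcal E=0$.

If $c\neq0$, let $L',M'\ge2$. Choose a smooth odd function $\vartheta$ with
$\vartheta(\theta+2\pi)=\vartheta(\theta)+2\pi$, $|\vartheta'|\le KL'$, and
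$\vartheta=\pi$ on $[1/L',\pi]$. In the first diagonal entry, deform $\theta$
linearly to $\vartheta(\theta)$. The matrix stays unitary, and the entry
$e^{-2ic\vartheta}$ now equals one for $1/L'\le|\theta|\le\pi$. Finally, join
this entry to the constant one by convex combinations, over an interval of $u$
of length $1/M'$. The resulting $\Theta$ is unitary outside a set of area
$2/(L'M')$, and $(\psi,\upsilon)\in\mathcal O(KL',KM')$. Taking $L'=L/K$ and
$M'=M/K$ completes the proof.\qed

\medskip
\noindent\textsc{Proof of Theorem~\ref{t:est}}:
\emph{Step 1: a deterministic bound.} For a projection $Q$,
\[
P(P-Q)^2P=P(P-Q)P,\qquad(I-P)(P-Q)^2(I-P)=-(I-P)(P-Q)(I-P).
\]
Since $|\Gamma-\tau|=(\Gamma-\tau)(2P-I)$ commutes with $P$, it follows that
\begin{equation}\label{curv}
\ell(Q)=\Tr|\Gamma-\tau|(P-Q)^2\ge\gamma\|P-Q\|_2^2.
\end{equation}
If $\tau$ is outside the spectrum of every $\widehat\Gamma_v$, the same
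identity gives $\Tr(\widehat\Gamma-\tau)(\widehat P-P)\ge0$. In that case
\[
\ell(\widehat P)\le\Tr(\Gamma-\widehat\Gamma)(P-\widehat P)
\le\|\Gamma-\widehat\Gamma\|_2\|P-\widehat P\|_2,
\]
and \eqref{curv} yields
\begin{equation}\label{det}
\ell(\widehat P)\le\gamma^{-1}\|\widehat\Gamma-\Gamma\|_2^2.
\end{equation}

\emph{Step 2: the regression.} We use the following consequence of Theorem 1
of Montgomery and Vaughan (1974). If the points $y_k$ are $\delta$-separated
modulo one, the Gram matrix of the sequences $e^{2\pi iy_kt}$ over $n'$
consecutive integers has eigenvalues at least $n'-\delta^{-1}$. By
Condition~\ref{c:sep}, the eigenvalues of our Gram matrix are at least
$n-q-n/2\ge n/4$. Therefore
\[
\widehat C_{h,k}=\sum_t\alpha_tZ_t,\qquad Z_t=X_t\otimes X_{t-h},\qquad
\sum_t|\alpha_t|^2\le4/n.
\]
By \eqref{decay} and the choice of $q$, the omitted coefficients $C_{h,k}$ have
total norm at most $Kn^{-2}$. This also bounds the bias of $\widehat C_{h,k}$.
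Isserlis' formula and \eqref{decay} give
\begin{align*}
|E\langle Z_t-EZ_t,Z_s-EZ_s\rangle_\cS|
&\le\|\Gamma_{ts}\|_\cN\|\Gamma_{t-h,s-h}\|_\cN
+\|\Gamma_{t,s-h}\|_\cS\|\Gamma_{s,t-h}\|_\cS\\
&\le Ke^{-\beta|t-s|}.
\end{align*}
By Schur's test, $E\|\widehat C_{h,k}-C_{h,k}\|_\cS^2\le K/n$. The $L^4$ norm
of a Gaussian polynomial of degree two is at most three times its $L^2$ norm
(Janson, 1997, Theorem 5.10). Minkowski's inequality extends this to Hilbert
space values. Hence $E\|\widehat C_{h,k}-C_{h,k}\|_\cS^4\le K/n^2$.

\emph{Step 3: the upper bounds.} There are at most $Kq^2$ estimated
coefficients, and the frequencies $k/T$, $|k|\le q$, are distinct modulo one.
Orthogonality and the triangle inequality give, respectively,
\[
E\|\widehat\Gamma-\Gamma\|_2^2\le Kq^2/n,\qquad
E\sup_v\|\widehat\Gamma_v-\Gamma_v\|^4\le Kq^8/n^2.
\]
So the event $\Omega_0=\{\sup_v\|\widehat\Gamma_v-\Gamma_v\|<\gamma\}$ has
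probability at least $1-Kq^8/n^2$. The case in which \eqref{det} does not
apply can occur only outside $\Omega_0$, and then
$\ell(\widehat P)=\ell(0)\le\Tr\Gamma\le K$. This proves the bound on
$E\,\ell(\widehat P)$.

On $\Omega_0$, the point $\tau$ lies outside the spectrum of
$\Gamma+s(\widehat\Gamma-\Gamma)$ for all $s\in[0,1]$. By \eqref{riesz}, the
trace $\Tr$ of the corresponding projection is continuous in $s$. By
Theorem~\ref{t:ex}, it takes values in the countable set $\Z+\Z/T$. It is
therefore constant, and $\Tr\widehat P=r$.

\emph{Step 4: the lower bound.} Put $q'=\lfloor(4\beta)^{-1}\log n\rfloor$ and
$\sigma^2=2\tau/5$. For $1\le h,k\le q'$, let $F_{h,k}$ be the scalar seasonal
operator whose only nonzero entries are $\cos2\pi k(v+t/T)$, at $(t,t-h)$. By
Condition~\ref{c:sep}, these operators are orthogonal for $\|\cdot\|_2$, with
squared norm $1/2$. For signs $\omega_{h,k}$, define
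\[
F=n^{-1/2}\sum_{h,k}\omega_{h,k}F_{h,k},\qquad
X=\sigma\begin{pmatrix}2I&0\\F&I\end{pmatrix}
\begin{pmatrix}\varepsilon_{\cdot,1}\\ \varepsilon_{\cdot,2}\end{pmatrix},
\]
in two orthonormal coordinates of $\cH$. Condition~\ref{c:an} holds because
$e^{2\beta q'}\le\sqrt n$ and $B\ge\sigma\sqrt5$. We have
$\sup_v\|F_v\|\le q'^2/\sqrt n$ and
\[
\Gamma=\sigma^2\begin{pmatrix}4I&2F^*\\2F&I+FF^*\end{pmatrix}.
\]
The nonzero spectrum of $\Gamma$ is close to $\{0.4\tau,1.6\tau\}$, so
Condition~\ref{c:gap} holds for large $n$. Expanding the resolvent to first
order shows that the lower left block $P_{21}$ of $P$ differs from $\frac23F$
by at most $Kq'^4/n$ in operator norm. By \eqref{curv},
\[
\ell(\widehat Q)\ge\frac\gamma2\Bigl\|\widehat Q_{21}-\frac23F\Bigr\|_2^2
-\frac{Kq'^8}{n^2}.
\]
Estimate $\omega_{h,k}$ by the sign of the real part of the coefficient of
$\widehat Q_{21}$ along $F_{h,k}$. Each wrong sign contributes at least
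$2/(9n)$ to the squared norm.

Suppose that all the $\varepsilon_{t,1}$ are revealed, which can only help.
The remaining data, divided by $\sigma$, are conditionally independent normal
variables with variance one. Changing one sign shifts the mean of the $t$-th
by at most $2n^{-1/2}|\varepsilon_{t-h,1}|$. The Kullback--Leibler divergence
between the two laws is thus at most $2$. For laws with divergence at most
$2$, the two error probabilities of any test add up to at least $e^{-2}/2$
(Tsybakov, 2009, Lemma 2.6). Averaging over all choices of signs, as in
Assouad's lemma, we get
\[
\sup_{\mathcal M}E\,\ell(\widehat Q)\ge\frac{\kappa q'^2}n-\frac{Kq'^8}{n^2},
\]
which is at least $\kappa(\log n)^2/n$ for large $n$.\qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Bellissard, J. (1992). Gap labelling theorems for Schr\"odinger
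operators. In \emph{From Number Theory to Physics}, 538--630. Springer.
\item Brillinger, D. R. (1975). \emph{Time Series: Data Analysis and Theory}.
Holt, Rinehart and Winston.
\item Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of
eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math.
Phys.} 34, 251--270.
\item Cornean, H. D., Nenciu, A. and Nenciu, G. (2008). Optimally localized
Wannier functions for quasi one-dimensional nonperiodic insulators.
\emph{J. Phys. A} 41; arXiv:0709.3392.
\item Dahlhaus, R. (1997). Fitting time series models to nonstationary
processes. \emph{Ann. Statist.} 25, 1--37.
\item Freund, S. and Teufel, S. (2016). Peierls substitution for magnetic Bloch
bands. \emph{Anal. PDE} 9, 773--811.
\item Gladyshev, E. G. (1961). Periodically correlated random sequences.
\emph{Soviet Math. Dokl.} 2, 385--388.
\item Guo, Z., Tan, J. and Huang, H. (2024). A unified principal components
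analysis for stationary functional time series. arXiv:2408.02343.
\item Heidt, L. and Colonius, T. (2023). Spectral proper orthogonal
decomposition of harmonically forced turbulent flows. arXiv:2305.05628.
\item H\"ormann, S., Kidzi\'nski, \L. and Hallin, M. (2015). Dynamic functional
principal components. \emph{J. R. Stat. Soc. B} 77, 319--348.
\item Hurd, H. L. and Miamee, A. (2007). \emph{Periodically Correlated Random
Sequences}. Wiley.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University
Press.
\item Kato, T. (1966). \emph{Perturbation Theory for Linear Operators}.
Springer.
\item Kidzi\'nski, \L., Kokoszka, P. and Mohammadi Jouzdani, N. (2016).
Principal component analysis of periodically correlated functional time
series. arXiv:1612.00040.
\item Kim, K.-Y., North, G. R. and Huang, J. (1996). EOFs of one-dimensional
cyclostationary time series. \emph{J. Atmos. Sci.} 53, 1007--1017.
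\item Kivelson, S. (1982). Wannier functions in one-dimensional disordered
systems. \emph{Phys. Rev. B} 26, 4269--4277.
\item Monaco, D., Panati, G., Pisante, A. and Teufel, S. (2018). Optimal decay
of Wannier functions in Chern and quantum Hall insulators. \emph{Comm. Math.
Phys.} 359, 61--100.
\item Montgomery, H. L. and Vaughan, R. C. (1974). Hilbert's inequality.
\emph{J. London Math. Soc.} (2) 8, 73--82.
\item Nenciu, A. and Nenciu, G. (1998). The existence of generalised Wannier
functions for one-dimensional systems. \emph{Comm. Math. Phys.} 190, 541--548.
\item Nitzan, S. and Olsen, J.-F. (2013). A quantitative Balian--Low theorem.
\emph{J. Fourier Anal. Appl.} 19, 1078--1092.
\item Pimsner, M. and Voiculescu, D. (1980). Imbedding the irrational rotation
$C^*$-algebra into an AF-algebra. \emph{J. Operator Theory} 4, 201--210.
\item Rieffel, M. A. (1983). The cancellation theorem for projective modules
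over irrational rotation $C^*$-algebras. \emph{Proc. London Math. Soc.} (3) 47,
285--302.
\item Tan, Z., Dabora, R. and Poor, H. V. (2025). The rate-distortion function
for sampled cyclostationary Gaussian processes with memory and with bounded
processing delay. arXiv:2507.00656.
\item Thouless, D. J. (1983). Quantization of particle transport. \emph{Phys.
Rev. B} 27, 6083--6087.
\item Thouless, D. J., Kohmoto, M., Nightingale, M. P. and den Nijs, M. (1982).
Quantized Hall conductance in a two-dimensional periodic potential.
\emph{Phys. Rev. Lett.} 49, 405--408.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.
\item van Delft, A. and Dette, H. (2022). A general framework to quantify
deviations from structural assumptions in the analysis of nonstationary
function-valued processes. arXiv:2208.10158.
\item Vil\`a-Insa, M. and Riba, J. (2024). Asymptotic analysis of synchronous
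signal processing. arXiv:2403.18445.
\end{list}

\end{document}
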